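\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
{\Large \textbf{An elementary proof of the limit shape theorem\\[2pt]
for convex hulls of Gaussian samples}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

\noindent\textbf{Abstract:} {\small
Let $W_n$ be the closed convex hull of $n$ independent paths of a separable,
bounded, centered Gaussian process $X$ with values in $\R^d$. Davydov proved
that with probability 1
$$
\frac{1}{\sqrt{2\ln n}}\,W_n \longrightarrow W
$$
in the Hausdorff distance, where $W$ is the closed convex hull of the
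concentration ellipsoids of the vectors $X(t)$, and that the error is
$o(1/\sqrt{\ln n})$ when $X$ is continuous on a compact metric space.
We derive both statements from one tail estimate, which is proved by rotating
two independent copies of the process through the angle $\pi/4$. No
integrability, concentration, comparison or clustering theorem for Gaussian
processes is used. Without continuity the same argument gives the error
$O(1/\sqrt{\ln n})$, which cannot be improved in general.}

\medskip
\noindent\emph{Key-words:} Gaussian sample, convex hull, limit shape,
rotation invariance.

\section{Introduction}

Consider a separable centered Gaussian process $X=\{X(t),\ t\in T\}$ in
$\R^d$, indexed by a separable metric space $T$, whose paths are a.s.\ bounded.
For independent copies $X_1,X_2,\ldots$ of $X$ put
$$
W_n=\conv\{X_i(t):\ i\le n,\ t\in T\},\qquad b_n=\sqrt{2\ln n}\quad(n\ge2).
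$$
Prompted by the computation in \cite{RFMC,MCRF} of the mean perimeter and area
of $W_n$ for planar Brownian motion, Davydov \cite{D} showed that $W_n/b_n$
converges a.s.\ to an explicit convex set $W$. He also obtained the rate
$o(1/b_n)$ for continuous $X$ and compact $T$.

The two statements have different proofs in \cite{D}. The convergence is
deduced from the sharp integrability theorem of Fernique and Marcus--Shepp
\cite{F71,MSh}, two lemmas on maxima and a compactness argument. The rate is
deduced from Goodman's theorem \cite{G} on normal samples in Banach spaces.
That theorem relies on a lemma of Talagrand \cite{T}, whose usual proof needs
the Gaussian isoperimetric inequality. The extensions to dependent samples in
\cite{DP14,DP20} also go through the results of Goodman or Talagrand.

Our aim is to prove both statements together and from first principles. We
show that for every $a>0$
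\begin{equation}\label{main}
P\Big\{\sup_{t\in T}|X(t)|\le a\Big\}>0
\quad\Longrightarrow\quad
\limsup_n\rho(W_n,\,b_nW)\le 7a\quad\text{a.s.},
\end{equation}
where $\rho$ is the Hausdorff distance. For a bounded process some $a$ is
admissible, and this gives the limit shape. For a continuous process on a
compact space every $a$ is admissible, and this gives the rate.

The main step is the one-line inequality (\ref{key}). It compares a normalized
maximum $\psi$ of the process with $(\psi'+g)/\sqrt2$, where $\psi'$ is a copy
of $\psi$ and $g$ is an independent standard normal variable. The comparison
holds on an event of fixed probability which is independent of $\psi$.
Iterating it yields the exact Gaussian exponent, up to a polynomial factor.
Apart from this we need only the inequalities of Jensen and Markov and the
Borel--Cantelli lemma.

The ingredients have a history. The rotation through $\pi/4$ is Fernique's
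\cite{F70}; his argument gives a Gaussian tail, but not the exact exponent.
The variable $g$ is the gradient of a maximum paired with an independent
Gaussian vector, as in the Maurey--Pisier proof of concentration \cite{P}.
Gaussian rotations are also used in \cite{O} to study near-maximizers. That a
small ball of positive probability controls the shift in a sharp tail bound
was discovered by Talagrand \cite{T}, and our Lemma~\ref{upper} is an estimate
of his type. The use of support functions and the calculation in
Lemma~\ref{lower} follow \cite{D}. What we have not found in the literature is
the inequality (\ref{key}) and the resulting proof.

\section{Asymptotic behavior of $W_n$}

\subsection{Notation}

$B$ and $S$ denote the closed unit ball and the unit sphere of $\R^d$, and
$\Phi$ is the standard normal distribution function. All convex hulls are
closed.

\smallskip\noindent
$\mathcal K^d$ is the space of nonempty compact convex subsets of $\R^d$. The
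support function of $A\in\mathcal K^d$ is
$\M_A(\theta)=\sup_{x\in A}\langle\theta,x\rangle$, $\theta\in S$. It is
$c$-Lipschitz if $A\subset cB$, and
$$
\rho(A,A')=\sup_{\theta\in S}|\M_A(\theta)-\M_{A'}(\theta)|.
$$

\noindent
As in \cite{D}, the processes are separable. We use this only in the following
form: there is a countable $T_0\subset T$ such that a.s.\ $X(T)$ lies in the
closure of $X(T_0)$, and likewise for each $X_i$. We write
$\|X\|=\sup_{t\in T}|X(t)|$.

\smallskip\noindent
$R_t$ is the covariance matrix of $X(t)$, and $K_t=R_t^{1/2}B$ is its
concentration ellipsoid. The limit shape is
$$
W=\conv\bigcup_{t\in T}K_t .
$$

\noindent
The support function of $K_t$ is $s(t,\theta)=\langle R_t\theta,\theta\rangle^{1/2}$,
the standard deviation of $\langle\theta,X(t)\rangle$. So the support functions
of $W$ and $W_n$ are
$$
\sigma(\theta)=\sup_{t\in T}s(t,\theta),\qquad
M_n(\theta)=\max_{i\le n}\,\sup_{t\in T}\,\langle\theta,X_i(t)\rangle .
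$$

\subsection{Limit shape}

\begin{thm}\label{shape}
Let $X$ be a separable, a.s.\ bounded, centered Gaussian process with values in
$\R^d$.

1) The implication (\ref{main}) holds for every $a>0$. In particular, with
probability~1, $W_n/b_n\to W$ in $\mathcal K^d$ and
$$
\rho\Big(\frac{W_n}{\sqrt{2\ln n}},\,W\Big)=O\Big(\frac1{\sqrt{\ln n}}\Big).
$$

2) If moreover $T$ is compact and $X$ has continuous paths, then with
probability~1
$$
\rho\Big(\frac{W_n}{\sqrt{2\ln n}},\,W\Big)=o\Big(\frac1{\sqrt{\ln n}}\Big).
$$
\end{thm}

\begin{rem}
The convergence in 1), together with 2), is Theorem 1 of \cite{D}. No rate is
given there for general bounded processes.
\end{rem}

\subsection{Asymptotic behavior of moments}

The tail estimate also yields Theorem 2 of \cite{D}.

\begin{thm}\label{moments}
Let $X$ be as in Theorem~\ref{shape}. Let $f:\mathcal K^d\to[0,\infty)$ be
continuous, nondecreasing under inclusion and homogeneous of degree $q\ge0$.
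Then $Ef(W_n/b_n)\to f(W)$.
\end{thm}

\subsection{Examples}

\noindent{\bf Brownian motion.} For standard Brownian motion on $[0,1]$ we have
$W=B$. By part 2), $\rho(W_n,b_nB)\to0$ a.s.

\medskip\noindent
{\bf A process for which $O$ cannot be replaced by $o$.} Take $d=1$,
$T=\{2,3,\ldots\}$, independent standard normal variables $g_1,g_2,\ldots$, and
$$
X(k)=\sqrt{1-b_k^{-2}}\;g_1+g_k/b_k .
$$
All variances equal 1, so $W=[-1,1]$. Since $\limsup_k(\pm g_k/b_k)=1$ a.s.,
the process is bounded and $\sup_kX(k)\ge g_1+1$. The maximum of $n$
independent copies of $g_1$ is $b_n+o(1)$ a.s., by part 2) for a one-point
index set. Hence $\liminf_n\rho(W_n,b_nW)\ge1$ a.s.

This process is continuous on a noncompact space. Adding a point $\infty$ with
$X(\infty)=g_1$ gives a discontinuous process on a compact space with the same
property. Thus neither extra hypothesis in part 2) can be dropped.

\section{Proofs}

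{\bf Proving Theorem 1.} We need one estimate from above and one from below.

\begin{lem}\label{upper}
Let $\xi=\{\xi(u),\ u\in U\}$ be a real centered Gaussian process on a countable
set, and let $s(u)=\sqrt{\Var\xi(u)}$. Suppose that $a>0$ and
$P\{\sup_u|\xi(u)|\le a\}\ge p>0$. Then for all $r\ge1$
$$
P\{\xi(u)>7a+r\,s(u)\ \text{ for some }u\in U\}\le Cr^{\kappa}e^{-r^2/2},
$$
where $C=2p^{-5}$ and $\kappa=2\log_2(1/p)$.
\end{lem}

\begin{lem}\label{lower}
Let $\eps,m>0$. For all large $n$, and all $\theta\in S$,
$$
P\{M_n(\theta)<(b_n-\eps)\,\sigma(\theta)\}\le n^{-m}.
$$
\end{lem}

\noindent{\sc Proof of Theorem 1, first part.}
Since $\|X\|<\infty$ a.s., there are numbers $a>0$ with $p:=P\{\|X\|\le a\}>0$.
Fix any one of them. If $s(t,\theta)>0$, the normal density gives
$p\le P\{|\langle\theta,X(t)\rangle|\le a\}\le a/s(t,\theta)$. Hence
$\sigma\le a/p$, so $W$ is compact and $\sigma$ is Lipschitz. Fix $\eps>0$.

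\smallskip
\emph{Upper bound.} Let $V_n\in[0,\infty]$ be the infimum of the $r\ge0$ such
that
$$
\langle\theta,X_n(t)\rangle\le 7a+r\,\sigma(\theta)
\quad\text{for all }t\in T,\ \theta\in S .
$$
It is enough to test $t\in T_0$ and $\theta$ in a countable dense subset of
$S$. As $s(t,\theta)\le\sigma(\theta)$, Lemma~\ref{upper} with $u=(t,\theta)$
gives
\begin{equation}\label{tail}
P\{V_n>r\}\le Cr^\kappa e^{-r^2/2},\qquad r\ge1 .
\end{equation}
So every $V_n$ is a.s.\ finite, and
$$
P\{V_n>b_n+\eps\}\le\frac{C(b_n+\eps)^\kappa e^{-\eps b_n}}{n}
=O\Big(\frac1{n\,b_n^4}\Big)=O\Big(\frac1{n\ln^2n}\Big).
$$
By the Borel--Cantelli lemma, a.s.\ $V_n\le b_n+\eps$ for all large $n$. Since
$b_n\uparrow\infty$, also $\max_{i\le n}V_i\le b_n+\eps$ for all large $n$, and
then
\begin{equation}\label{above}
M_n(\theta)\le(b_n+\eps)\,\sigma(\theta)+7a\quad\text{for all }\theta\in S .
\end{equation}

\emph{Lower bound.} Take a $1/n$-net of $S$ with $O(n^d)$ points. By
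Lemma~\ref{lower} with $m=d+2$ and the Borel--Cantelli lemma, a.s.\ for all
large $n$ the function $M_n-(b_n-\eps)\sigma$ is nonnegative on the net. By
(\ref{above}), $W_n$ lies in a centered ball of radius $O(b_n)$, so this
function is $O(b_n)$-Lipschitz. Therefore, uniformly in $\theta\in S$,
\begin{equation}\label{below}
M_n(\theta)\ge(b_n-\eps)\,\sigma(\theta)-O(b_n/n).
\end{equation}

From (\ref{above}) and (\ref{below}), a.s.
$$
\limsup_n\rho(W_n,b_nW)=\limsup_n\,\sup_{\theta\in S}|M_n(\theta)-b_n\sigma(\theta)|
\le7a+\eps a/p .
$$
Letting $\eps\to0$ along a sequence proves (\ref{main}). Division by $b_n$
gives the rest of part 1).

\medskip\noindent{\sc Proof of Theorem 1, second part.}
Let $a>0$ be arbitrary. The space $C(T,\R^d)$ is separable, so countably many
balls of radius $a/2$ cover it. One of them, say $D$, has $P\{X\in D\}>0$. Since
$(X_1-X_2)/\sqrt2$ has the law of $X$,
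$$
P\{\|X\|\le a\}=P\{\|X_1-X_2\|\le\sqrt2\,a\}\ge P\{X\in D\}^2>0 .
$$
Applying (\ref{main}) with $a=1,\frac12,\frac13,\ldots$ gives
$\rho(W_n,b_nW)\to0$ a.s. \qed

\bigskip\noindent{\bf Proofs of Lemmas 1--2.}

\medskip\noindent{\sc Proof of Lemma 1.}
Indices with $s(u)=0$ can be discarded. The hypothesis passes to subsets of
$U$ and the bound does not depend on $U$, so we may assume that $U$ is finite
and nonempty. Put
$$
\psi(x)=\max_{u\in U}\frac{x(u)-7a}{s(u)},\qquad
L(\lambda)=Ee^{\lambda\psi(\xi)}<\infty\quad(\lambda\ge0).
$$
We have to bound $P\{\psi(\xi)>r\}$.

Let $\xi'$ be an independent copy of $\xi$. Then
$$
\eta=\frac{\xi+\xi'}{\sqrt2},\qquad\eta'=\frac{\xi-\xi'}{\sqrt2}
$$
are again independent copies of $\xi$. Let $\tau$ be the first point of $U$, in
some fixed order, that maximizes $(\xi(u)+\xi'(u)-6a)/s(u)$. It is a function
of $\eta$ alone. Consequently $g=\eta'(\tau)/s(\tau)$ is standard normal and
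independent of $\eta$. On the event $A=\{\max_u|\xi'(u)|\le a\}$,
\begin{equation}\label{key}
\psi(\xi)\le\frac{\xi(\tau)+\xi'(\tau)-6a}{s(\tau)}
\le\frac{\xi(\tau)-5a}{s(\tau)}
\le\frac{\psi(\eta)+g}{\sqrt2}.
\end{equation}
The first step uses $\xi'\ge-a$ and the choice of $\tau$. The second uses
$\xi'\le a$. The third uses $\xi=(\eta+\eta')/\sqrt2$ and $5\sqrt2>7$.

The event $A$ is independent of $\xi$, and $P(A)\ge p$. Hence (\ref{key}) gives
\begin{equation}\label{rec}
p\,L(\lambda)\le E\big[e^{\lambda\psi(\xi)}\mathbf 1_A\big]
\le Ee^{\lambda(\psi(\eta)+g)/\sqrt2}
=L(\lambda/\sqrt2)\,e^{\lambda^2/4}.
\end{equation}
By Jensen's inequality $L(\lambda/\sqrt2)\le L(\lambda)^{1/\sqrt2}$. Since
$1-1/\sqrt2>1/4$, it follows from (\ref{rec}) that
$L(\lambda)\le p^{-4}e^{\lambda^2}$. Thus $G(\lambda)=e^{-\lambda^2/2}L(\lambda)$
satisfies
$$
G(\lambda)\le2p^{-4}\quad(0\le\lambda\le1),\qquad
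G(\lambda)\le p^{-1}G(\lambda/\sqrt2)\quad(\lambda\ge0),
$$
the second inequality being (\ref{rec}) rewritten. Applying it
$k=\lceil2\log_2r\rceil$ times, we get $G(r)\le2p^{-4-k}\le Cr^\kappa$. By
Markov's inequality,
$$
P\{\psi(\xi)>r\}\le e^{-r^2}L(r)=e^{-r^2/2}G(r)\le Cr^\kappa e^{-r^2/2}.
\eqno\qedsymbol
$$

\medskip\noindent{\sc Proof of Lemma 2.}
Let $r=b_n-\eps>0$. If $\sigma(\theta)=0$, then $M_n(\theta)\ge0$ a.s.\ and the
probability is zero. Otherwise, for each $t$ with $s(t,\theta)>0$, it is at most
$$
P\Big\{\max_{i\le n}\,\langle\theta,X_i(t)\rangle<r\sigma(\theta)\Big\}
=\Phi\big(r\sigma(\theta)/s(t,\theta)\big)^n .
$$
Taking the infimum over $t$ gives the bound $\Phi(r)^n\le e^{-n(1-\Phi(r))}$.
Integrating the normal density over $[b_n-\eps,\,b_n-\eps/2]$, we find
$$
n(1-\Phi(r))\ge\frac{n\eps}{2\sqrt{2\pi}}\,e^{-(b_n-\eps/2)^2/2}
=\frac{\eps\,e^{-\eps^2/8}}{2\sqrt{2\pi}}\,e^{\eps b_n/2}.
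$$
For large $n$ this exceeds $mb_n^2/2=m\ln n$. \qed

\bigskip\noindent{\bf Proving Theorem 2.}
Keep $a$, $p$ and $V_i$ as above, and let $Z_n=b_n^{-1}\max_{i\le n}V_i$. By
(\ref{tail}), $P\{V_i>r\}\le C'e^{-r^2/4}$ for $r\ge1$, with $C'$ depending only
on $p$. So for $x\ge2$ and $n\ge2$
$$
P\{Z_n>x\}\le C'n^{1-x^2/2}\le C'2^{1-x^2/2},
$$
and each moment of $Z_n$ is bounded in $n$. Since $b_n>1$, we have
$W_n/b_n\subset(7a+aZ_n/p)B$, whence $f(W_n/b_n)\le(7a+aZ_n/p)^qf(B)$. The
variables $f(W_n/b_n)$ are therefore uniformly integrable. They tend to $f(W)$
a.s.\ by Theorem~\ref{shape}. \qed

\section{Concluding remarks}

\hspace{11pt} 1. Lemma~\ref{upper} contains the integrability theorem on which
\cite{D} relies. Indeed, let $\xi$ be a bounded centered Gaussian process on a
countable set, with $v=\sup_u\Var\xi(u)>0$. Applying the lemma to $\xi$ and
$-\xi$ shows that $E\exp\{\gamma\sup_u\xi(u)^2\}<\infty$ for all $\gamma<1/(2v)$.

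\medskip
2. The finite dimension of $\R^d$ plays no part in Lemma~\ref{upper}. The
independence of the copies $X_i$ plays no part in the upper bound
(\ref{above}). Both are used for the lower bound (\ref{below}).

\medskip
3. The constant 7 was chosen to keep (\ref{key}) short, and we make no claim
that it is the best one in (\ref{main}).

\end{document}
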